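\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sort}{\textit{Sort}}
\newcommand{\Merge}{\textit{Merge}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Constant-Periodic Sorting Networks\\ with Almost Logarithmic Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sorting on a comparator network that consists of a constant number of
stages, executed cyclically. Merging on such networks is known to take
$\Theta(\log N)$ time, but the best published bound for sorting is the
$O(\log^2 N)$ bound of Kuty{\l}owski, Lory\'s, Oesterdiekhoff and Wanka. We prove
that there is an absolute constant $p$ such that, for every $N$, some $p$-periodic
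network of standard comparators on $N$ registers sorts all inputs in time
$O(\log N\log\log N)$. This is within a factor $O(\log\log N)$ of the lower bound
for arbitrary sorting networks. We arrange that the numbers of ones in the columns
of the network follow a linear recurrence, up to a small error, and we construct a
recurrence whose solutions become constant after $O(\log N)$ steps. The
construction uses AKS networks, and both $p$ and the hidden constant are very
large.
\end{abstract}

\section{Introduction}

A comparator network works on registers $0,\ldots,N-1$. A comparator $[i:j]$ puts
the smaller of two items into register $i$ and the larger one into register $j$. It
is \emph{standard} if $i<j$. A stage is a set of comparators on disjoint pairs of
registers, and the running time of a network is its number of stages. Sorting needs
at least $\log_2N$ stages. Batcher's networks \cite{b} use $O(\log^2N)$ stages, and
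the AKS networks of Ajtai, Koml\'os and Szemer\'edi \cite{aks} use $O(\log N)$. We
refer to Knuth \cite{k} for background.

A network is \emph{$p$-periodic} if it repeats one sequence of $p$ stages. One
execution of this sequence is a \emph{pass}. For constant $p$, each register has a
bounded number of links and uses them cyclically, without knowing how far the
computation has advanced. The basic question about this model is how much time the
restriction costs.

Odd-even transposition sort has period 2 and linear running time. The sorters of
Dowd et al.\ \cite{dprs} and of Canfield and Williamson \cite{cw} have period
$\log N$ and time $\log^2N$. Kik, Kuty{\l}owski and Stachowiak \cite{kks} obtained
period $O(k)$ and time $O(k^2N^{1/k})$. The periodification scheme of
Kuty{\l}owski, Lory\'s, Oesterdiekhoff and Wanka \cite{klow} makes any sorter
5-periodic at the price of a factor $O(\log N)$. Applied to AKS networks it gives
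time $O(\log^2N)$, and we know of no better published bound for any constant
period. For merging there is no such loss. Kuty{\l}owski, Lory\'s and
Oesterdiekhoff \cite{klo} merge in time $O(\log N)$ with period 3, and Piotr\'ow
\cite{p3,p4} gave faster networks for all periods $p\ge3$. His networks also sort,
and in his experiments they took about $\log^2N$ rounds on random inputs.

In this paper we show that for sorting, too, almost all of the loss can be avoided.
For a certain absolute constant $p$ we construct $p$-periodic networks of standard
comparators that sort in worst-case time $O(\log N\log\log N)$. The result is
asymptotic, and we do not obtain a small period.

As in \cite{klow,klo,p4}, the registers form a matrix whose columns travel through
a pipeline of length $O(\log N)$. The use of a pipelined AKS network on columns
goes back to Leighton \cite{l}. If one trip through the pipeline only halves the
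unsorted region, the total time is of order $\log^2N$. To do better, we have to
equalize the columns almost exactly in a bounded number of trips. Our starting
point is Piotr\'ow's analysis \cite{p4}. He represents a sorted column by its
number of ones, and brings two such numbers to their mean by a cascade of
comparators of halving lengths. We add two ingredients.
\begin{enumerate}
\item Columns that pass each other normally exchange items, which makes the
evolution of these numbers nonlinear. We let only special \emph{guard} columns make
such contacts, and we renew the guards so that they exchange almost nothing. The
evolution then becomes linear.
\item We construct a linear averaging system, with all delays of order $\log N$,
that reaches exact agreement in $O(\log N)$ steps. It has infinitely many
variables, which the network stores in sparser and sparser sets of registers.
\end{enumerate}
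As a result, $O(\log N)$ passes shrink an unsorted region of $R$ blocks to
$O(R^{0.95})$ blocks, where a block has polylogarithmic size.

Section~\ref{s:net} defines the networks and states the main theorem.
Section~\ref{s:proof} proves it, assuming the existence of the averaging system.
That system is constructed in Section~\ref{s:lin}.

\section{Periodic sorting networks}\label{s:net}

We use three known results.

\begin{proposition}\label{p:known}
\begin{enumerate}[(i)]
\item (See \cite{aks}.) There are $n$-input sorting networks of depth $O(\log n)$.
\item (Expanders, see \cite{hlw}.) Between any two sets with sizes in $[s,1.1s]$
there is a bipartite graph, of degree bounded by an absolute constant, in which
every subset $X$ of either side has at least $\min(3|X|,0.9s)$ neighbours.
\item (See \cite[Ch.~2]{kn}.) For an interval $J\subseteq[0,1)$ and any $n\ge2$
consecutive integers $i$, the fractional part of $i\sqrt2$ lies in $J$ for
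$n|J|+O(\log n)$ of them, uniformly in $J$.
\end{enumerate}
\end{proposition}

The next proposition describes the averaging system. We write $f[n]$ for the
coefficient of $z^n$ in $f$, which is zero unless $n$ is a nonnegative integer.

\begin{proposition}\label{p:lin}
There is an absolute constant $M$ such that, for every sufficiently large multiple
$w$ of $100M$, there are a countable set $V$ of \emph{nodes}, weights $\omega_v>0$,
and polynomials $\mu$, $m_v$, $f_{vu}$ $(v\in V,\ u\in V\cup\{0\})$ with
nonnegative coefficients that have the following properties. Put $Q=w^{M+2}$,
$\omega_0=7/8$ and $m_0=\mu-\sum_v m_v$.
\begin{enumerate}[(i)]
\item $\mu(1)=1$, the polynomial $\mu$ is supported on $[w,5Mw]$, all $Q\mu[n]$ are
integers, and $\mu[n]\ge0.99/n$ for $w\le n<2w$.
\item $\sum_{v\in V}\omega_v=1/8$. For every $\delta>0$ there are
$O(1/\sqrt\delta)$ nodes of weight at least $\delta$, and the others have total
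weight $O(\sqrt\delta)$. The constants are absolute.
\item $0.9\,\omega_v\mu[n]\le m_v[n]\le1.1\,\omega_v\mu[n]$ and
$f_{vu}[\tau]\le\omega_v\omega_u\mu[2\tau]/400$. Also $f_{vu}[\tau]=0$ for
$\tau<w$.
\item If uniformly bounded real sequences $y_u$ satisfy, for all $t\ge0$,
\begin{align}
y_0(t)&=\sum_{u,n}m_u[n]\,y_u(t-n)
 +\sum_{v,u,\tau}f_{vu}[\tau]\bigl(y_0(t-\tau)-y_u(t-2\tau)\bigr),\label{e:0}\\
y_v(t)&=y_0(t)+\frac1{m_v(1)}\sum_{u,\tau}f_{vu}[\tau]
 \bigl(y_u(t-\tau)-y_0(t)\bigr)\qquad(v\in V),\label{e:v}
\end{align}
then there is $\theta$ such that $y_u(t)=\theta$ for all $u$ and all $t\ge200Mw$.
\end{enumerate}
\end{proposition}

Let $N$ be large. Choose a multiple $w=\Theta(\log N)$ of $100M$ such that
$\Delta=w/100$ exceeds both $4\log_2N$ and the depth of an AKS network with $N^3$
inputs. We define the network on registers indexed by all integers, with $-\infty$
stored below register $0$ and $+\infty$ above register $N-1$. All comparators will
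be standard. Hence those with an end outside $\{0,\ldots,N-1\}$ never exchange
anything, and they are deleted at the end.

\subsection{Columns and Their Motion}

Let $\Omega$ be the multiset containing each $n$ exactly $Q\mu[n]$ times. By
Proposition~\ref{p:lin}(i),
\[\sum_n\min_{|d|\le\Delta}\mu[n+d]\ge0.99\ln(2/1.02)>1/2.\]
So we can split $\Omega$ into multisets $\Omega_1,\Omega_2$ of size $Q/2$ such
that, with multiplicities,
\begin{equation}\label{e:core}
\Omega_1+d\subseteq\Omega\qquad\text{for all }|d|\le\Delta .
\end{equation}

\begin{definition}
For each $(n,n')\in\Omega_1\times\Omega_2$ take two \emph{partner tracks} of
lengths $n$ and $n'$. A track of length $n$ has \emph{sites} $1,\ldots,n$. The
sites $(j-1)\Delta+1,\ldots,j\Delta$ form its \emph{window} $j$, and the sites
$n-\Delta,\ldots,n$ form its \emph{tail}. Every site has twelve \emph{slots}
\[G,\ F_1,\ldots,F_5,\qquad E,\ P,\ P',\ B,\ C,\ D,\]
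and every slot has two \emph{columns}. We call $G,P$ the \emph{guard} slots and the
other ten \emph{ordinary}. Number the columns $0,\ldots,L-1$ in any order. Register
$rL+c$ lies in \emph{row} $r$ and column $c$.
\end{definition}

Thus $L=w^{O(1)}$, and a fraction $\mu[n]$ of the tracks have length $n$.

Every register carries a \emph{token}, either \emph{rising} or \emph{falling},
whose value is the content of the register. Tokens are only a bookkeeping device,
and their motion does not depend on the input. The tokens of a column form a
\emph{strand}. At the start of a pass, every slot has a rising strand in its first
column and a falling strand in its second. During the pass we name strands after
the slots in which they started it.

Some comparators between a rising and a falling token are declared to be
\emph{meetings}. At a meeting the two tokens change places if the rising one is in
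the lower register, and stay otherwise. In both cases \emph{the rising token gets
the maximum and the falling token gets the minimum}. At all other comparators the
tokens stay in place.

To \emph{transpose} a rising and a falling strand, we let the rising token in row
$r$ meet the falling token in row $r+2$, for all $r$. The two strands then change
columns. The comparators used are standard and longer than $L$. Two slots
\emph{meet} if the rising strand of each is transposed twice with the falling
strand of the other.

\begin{definition}
The following pairs of slots are \emph{related}:
\begin{itemize}
\item each slot and itself;
\item within a site, $B$ and $C$, and also $E$ and every slot other than $C$;
\item the slots $G$ at sites $i$ and $i+\Delta$ of a track;
\item any two slots $G$ in window 1, on any tracks.
\end{itemize}
A rising and a falling strand are related if their slots are.
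\end{definition}

\begin{fact}\label{f:route}
Any permutation of the strands among the columns can be carried out by $O(1)$
stages of transpositions of related strands.
\end{fact}
\begin{proof}
For $1\le i\le\Delta$, put the strands at sites $i,i+\Delta,\ldots$ of one track
into a group. A group has bounded size and is connected by the relation, and any
two groups contain a related pair. Hence the exchange of any two strands is a
product of $O(1)$ transpositions of related strands from their groups. Every
permutation is a product of two involutions. The exchanges in an involution can be
split into $O(1)$ classes such that those in one class use disjoint groups. Each
class is executed in parallel.
\end{proof}

In every pass the strands will advance by one site. The tokens that are at site 1
of all tracks in pass $t$ form \emph{wave} $t$. On a track of length $n$, the
tokens of wave $t-n$ return to site 1 as a part of wave $t$.

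\subsection{Blocks and Operations}

The number $p$ of stages in a pass will not depend on the choices made in this
subsection. Put $\beta=30pMw$. A token moves by at most $\beta/3$ rows while it
travels along a track. We cut the rows into \emph{blocks} of $5\beta$ rows, and
each block into five \emph{parts} of $\beta$ rows.

On each track, every block gets a \emph{label}, which is $0$, a node $v\in V$, or a
pair $(v,u)$ with $v\in V$ and $u\in V\cup\{0\}$. On a track of length $n$ the
labels have frequencies
\[\lambda_{vu}=\frac{120f_{vu}[n/2]}{\mu[n]},\qquad
\lambda_v=\frac{4m_v[n]}{\mu[n]}-\frac13\sum_u\lambda_{vu}
-\frac23\sum_{v'}\lambda_{v'v},\]
and label $0$ takes the remainder. Proposition~\ref{p:lin}(iii) gives
$\lambda_{vu}\le0.3\,\omega_v\omega_u$ and $3\omega_v\le\lambda_v\le4.4\,\omega_v$,
so the remainder is positive. Allot disjoint intervals of these lengths in $[0,1)$
to the labels. Block $i$ gets the label whose interval contains the fractional part
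of $i\sqrt2$, or label $0$ if there is none.

At site $8\Delta+1$, each token is assigned to the block and part containing its
row. It keeps this assignment up to the end of the track. In a block with label
$v$, the tokens of $B,C,D$ \emph{belong} to $v$. In a block with label $(v,u)$, the
tokens of $D$ belong to $v$ and those of $B,C$ belong to $u$. All other tokens
belong to node $0$. The falling tokens in part 2 and the rising tokens in part 4 of
a block are \emph{active}. Note that an active token meets, within its wave, only
tokens of its own block.

The frequencies are chosen to give the following shares of the tokens of a wave:
\begin{equation}\label{e:share}
\begin{array}{ll}
m_u[n]&\text{for the tokens of $u$ on tracks of length $n$;}\\[2pt]
2f_{vu}[\tau]&\text{for the active tokens of one slot with label $(v,u)$ on tracks
of length $2\tau$.}
\end{array}
\end{equation}

We use three operations. The first two are pipelined over $\Delta$ consecutive
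sites, one stage at each site. They involve only tokens that are in rows
$-N^2,\ldots,N^2$ (rounded to whole blocks) when the operation starts. These are
fewer than $N^3$ tokens.

\paragraph{\Sort.} For a set $X$ of tokens, $\Sort(X)$ applies one AKS network to
the rising tokens of $X$ and another one to its falling tokens. Tokens move between
the stages, so a comparator may point downwards when its turn comes. In that case
we reverse it and interchange its two tokens in the rest of the network (cf.\
\cite[\S5.3.4]{k}). The resulting comparators are standard, and they sort with
respect to some fixed order of the tokens.

\paragraph{\Merge.} This is applied to one slot of one track, or to the active
tokens of $C$ that belong to a node $v\in V$, on all tracks together. List the
rising tokens and the falling tokens separately, in the order of their blocks. The
stage with \emph{offset} $h$ compares the $i$-th rising token with the $(i+h)$-th
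falling token, for all $i$, and gives the maximum to the \emph{falling} one. The
offsets are consecutive decreasing powers of two, starting from the least one above
$N^3$. For a slot we use those that are at least $15\beta$. For a node we use those
that are at least $(\omega_v^{-5}+3)\beta T$, where $T$ is the number of tracks. A
block contributes at most $\beta T$ tokens to a list of $v$. Hence all these
comparators are standard, and those of node $v$ are longer than $\omega_v^{-5}$
blocks. This operation is the cascade of the functions $dec$ from \cite{p4}.

\paragraph{Transfer.} On a track of length $2\tau$, in every block labelled with a
pair, the active tokens of $D$ at site $8\Delta+1$ meet the active tokens of $C$ at
site $8\Delta+1+\tau$. The rising tokens of each set are matched bijectively with
the falling tokens of the other. The falling ones lie lower, so no token moves.

\medskip
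Table~\ref{t:prog} places these operations along the tracks.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Place & Operation\\\hline
site 1 & $G$ and $P$ meet the slots of the same name at site $\Delta+1$\\
window 1 & $\Sort(P',F_1,\ldots,F_5)$, separately on each track\\
window 2 & \Merge\ of each ordinary slot\\
site $2\Delta+1$ & every slot meets every slot of the site, itself included\\
windows 4 and 6 & $\Sort$(guard slots) and $\Sort$(ordinary slots)\\
window 7 & $\Sort(E,P,P',B,C,D)$\\
window 8 & \Merge\ of each of $P,P',B,C,D$\\
site $8\Delta+1$ & transfers\\
window 10 & $\Sort$(tokens of $v$), for each $v\in V$\\
window 11 & \Merge\ for each $v\in V$\\
first site of the tail & $P$ and $P'$ meet the corresponding slots of the partner
track\\
rest of the tail & $\Sort(P,P')$\\\hline
\end{tabular}
\caption{The operations along a track. Except in window 1, a \Sort\ takes the
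named tokens of all tracks together.}\label{t:prog}
\end{table}

\subsection{The Network}

Some further stages deal with very short unsorted regions. Halve every row $d\ge1$
times, as evenly as possible. This gives \emph{segments} of size $s$ or $s+1$,
where $s=\lfloor L/2^d\rfloor$. Choose $O(1)$ values of $d$, beginning with $d=1$
and ending with $10\le s<20$, so that consecutive sizes differ by a factor of at
most $\sqrt w$.

For each chosen $d$, join consecutive segments by the expanders of
Proposition~\ref{p:known}(ii), identically in all rows. List $O(1)$ matchings that
make up the expanders across the even boundaries, and then those for the odd
boundaries. Append the matchings $\{[2i:2i+1]\}$ and $\{[2i-1:2i]\}$. These
matchings, regarded as sets of standard comparators, are the \emph{finishing
stages}. Each of them joins disjoint pairs of columns.

\begin{definition}
A pass of the network $S_N$ consists of the following steps.
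\begin{enumerate}
\item One stage with all comparators of \Sort, \Merge\ and the transfers.
\item The meetings of slots listed in Table~\ref{t:prog}.
\item The finishing stages. Before each of them the strands are permuted so that
every pair of joined columns holds the two strands of one slot, with the falling
strand at the lower ends of the comparators. These comparators are then meetings of
related strands.
\item The permutation that moves the strands from each site to the next one, and
from the last site of each track to its first site. In the latter move the slots
$G$ and $P'$ are interchanged.
\end{enumerate}
All permutations are carried out by Fact~\ref{f:route}.
\end{definition}

The number of stages in a pass is bounded by an absolute constant $p$. We add empty
stages to make it exactly $p$.

\begin{theorem}\label{t:main}
There is an absolute constant $p$ such that for every $N$ there is a $p$-periodic
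network of standard comparators on $N$ registers that sorts every input in time
$O(\log N\log\log N)$.
\end{theorem}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

By the Zero-One Principle \cite{k}, we consider only inputs of zeros and ones. The
\emph{dirty interval} extends from the first 1 to the last 0. Standard comparators
never enlarge it, and a comparator longer than it exchanges nothing. Most of the
work goes into the following lemma.

\begin{lemma}\label{l:shrink}
If the dirty interval is no longer than $R$ blocks, $2\le R\le N$, then $O(w)$
passes later it is no longer than $O(R^{0.95})$ blocks.
\end{lemma}

The proof is organized as follows.
\begin{enumerate}
\item Subsection~\ref{ss:col} shows that every wave gets sorted columns, whatever
the initial state is.
\item Subsection~\ref{ss:gen} shows that the numbers describing these columns obey
\eqref{e:0} and \eqref{e:v}, and therefore become almost equal.
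\item Subsection~\ref{ss:bal} deduces Lemma~\ref{l:shrink}.
\item Subsection~\ref{ss:fin} sorts the last $O(1)$ blocks.
\end{enumerate}

\subsection{Reduction to Analysis of Columns}\label{ss:col}

Number the passes from 0, starting at the moment considered in
Lemma~\ref{l:shrink}. We look at $O(w)$ passes only, so every token moves by $O(w)$
rows. Put
\[\eps=R^{0.95}w.\]
Equalities and inequalities between row numbers are understood up to $O(\eps)$. The
hidden constant is enlarged a bounded number of times.

Call a node \emph{heavy} if it is $0$ or has weight at least $R^{-0.1}$, and
\emph{light} otherwise. A light node is \emph{rare} if its weight is below
$R^{-0.2}$. There are $O(R^{0.05})$ heavy nodes, and the light nodes have total
weight $O(R^{-0.05})$.

\begin{fact}\label{f:disc}
On any track and in any $O(R)$ consecutive blocks, the number of labels from any
given set differs by $O(R^{0.7})$ from the number predicted by their frequencies.
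\end{fact}
\begin{proof}
There are $O(R^{2/3})$ labels that involve only nodes of weight at least
$R^{-2/3}$. Each is counted with error $O(\log R)$, by
Proposition~\ref{p:known}(iii). The other labels have total frequency
$O(R^{-1/3})$. By subtraction they occur $O(R^{2/3}\log R)$ times in all.
\end{proof}

So if $v$ is not rare, its rising tokens are evenly spread: any $\ell=O(Rw)$
consecutive rows contain $\varrho(\ell\pm O(R^{0.9}w))$ of them, for a fixed
density $\varrho$. The same holds for its falling tokens and for its two \Merge\
lists.

\begin{definition}
A set of tokens is \emph{full above} $a$ if its tokens above row $a+O(\eps)$ hold
1. It is \emph{empty below} $a$ if its tokens below row $a-O(\eps)$ hold 0. If both
hold, it has \emph{level} $a$. Its \emph{mean level} is the level it would have if
its values were sorted by rows.

A set \emph{covers} $a$ if its rising tokens are full above $a$ and its falling
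tokens are empty below $a$. It has \emph{interval} $[a,b]$, where $a\le b$, if its
rising tokens have level $a$ and its falling tokens have level $b$.
\end{definition}

All levels are taken within the dirty interval. A set with interval $I$ covers
every point of $I$. If two slots with levels $a\le b$ meet, both get the interval
$[a,b]$. The same is true of the two sets in a transfer. In the next two facts we
treat rising tokens. The symmetric statements hold for falling ones.

\begin{fact}\label{f:keep}
Let $S$ be a set of rising tokens that take part only in meetings and in standard
comparators within $S$. Suppose that $S$ is full above $a$.
\begin{enumerate}[(i)]
\item $S$ stays full above $a$.
\item If $S$ has level $a$ and all tokens it meets are empty below $a$, then $S$
keeps level $a$.
\item If $S$ is a union of strands, then the meetings with tokens that are empty
below $a$ bring it only $O(\eps)$ ones per strand.
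\end{enumerate}
\end{fact}
\begin{proof}
Meetings only add ones to $S$, standard comparators move ones up, and tokens move
by $O(w)$ rows. This gives (i). A token that is empty below $a$ can supply a one
only above row $a-O(\eps)$, which gives (ii). Initially $S$ has $O(\eps)$ zeros per
strand above that row, and the motion brings only $O(w)$ more. Each gain in (iii)
removes one of these zeros.
\end{proof}

Hence a set keeps covering a point under all meetings and under a \Sort\ of that
set. It keeps its interval $I$ as long as every token it meets covers some point of
$I$.

\begin{fact}\label{f:sort}
Let the rising tokens $S$ of $X$ have mean level $m$ when $\Sort(X)$ starts.
\begin{enumerate}[(i)]
\item At the end $S$ is full above $m$.
\item Suppose that for some $a$ the set $S$ is initially full above $a$, and all
tokens it meets are empty below $a$. Then $S$ ends with level $m$.
\end{enumerate}
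\end{fact}
\begin{proof}
First consider a run in which tokens move but meetings do not change values. Its
output depends only on the number of ones, and it is monotone in that number. An
input sorted by rows stays sorted up to $O(w)$ rows. So every input ends with a
level equal to its mean level. The real run dominates this run, which proves (i).

For (ii), set all tokens of $S$ above row $a-C\eps$ to 1, where $C$ is a large
constant. This lowers the mean level by $O(\eps)$. The run without meetings on the
modified input dominates the real run at all times, because real meetings add ones
only where it already has them.
\end{proof}

\begin{fact}\label{f:merge}
Suppose that \Merge\ is applied simultaneously to some sets whose intervals have a
common midpoint $m$, each set being a slot or the active tokens of $C$ of a heavy
node. Suppose that all other tokens they meet cover $m$. Then these sets cover $m$
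throughout, and they end with level $m$.
\end{fact}
\begin{proof}
Let the rising list have ones exactly from index $a$ on, and the falling list
exactly from index $b\ge a$ on. The stage with offset $h$ maps $(a,b)$ to
\[(\max(a,b-h),\ \min(b,a+h)).\]
This preserves $a+b$. If $b-a\le2h$, the new difference is in $[0,h]$. Thus the
ideal intervals always contain $m$. Their final length is $O(w)$ rows for a slot,
and $O(\omega_v^{-6}w)=O(\eps)$ rows for a heavy node $v$.

Now bound the largest distance from the ideal level at which a token has the wrong
value. The stage is monotone and commutes with a shift of both lists. Converting
between rows and indices, we see that it increases the distance by $O(R^{0.9}w)$.
Only $O(\log R)$ stages have comparators short enough to exchange anything. In a
meeting, the ideal level of the rising token is at most $m$ and that of the falling
token is at least $m$. So meetings and motion add $O(1)$ per pass, beyond the error
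$O(\eps)$ of the outside tokens. The total is $O(\eps)$.
\end{proof}

\begin{lemma}\label{l:clean}
For every wave $t\ge0$ there are intervals $I_G,I_F$ with a common point such that
the following holds. Let $I_E=(I_G+5I_F)/6$, and let $y_0(t)$ be its midpoint.
\begin{enumerate}[(i)]
\item After window 6 the whole wave has mean level $y_0(t)$.
\item After window 8 the slots $G$, $F_i$, $E$ have intervals $I_G$, $I_F$, $I_E$,
and the slots $P,P',B,C,D$ have level $y_0(t)$.
\item From window 6 to the end of the track, the tokens of other waves that $G$
meets cover points of $I_G$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the start of window 4, let $a_1(t)$ and $b_1(t)$ be the mean levels of the
rising and the falling tokens of the guard slots. Let $a_2(t)$ and $b_2(t)$ be
those of the ordinary slots. After two strands meet, the mean level of the rising
one is at most that of the falling one. Later meetings only strengthen this
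inequality. The meetings at sites $2\Delta+1$ and 1 therefore give
\[a_i(t)\le b_j(t),\qquad a_1(t)\le b_1(t\pm\Delta),\qquad
a_1(t\pm\Delta)\le b_1(t).\]

By Fact~\ref{f:sort}(i), after window 4 the rising sets are full above the
respective $a_i$, and the falling sets are empty below the respective $b_j$. This
persists through window 6, and for $G$ it persists to the end of the track. It
holds also for the waves $t\pm\Delta$.

While wave $t$ is in window 6, its only outside meetings are those of $G$ with $G$
of the waves $t\pm\Delta$. These waves are in windows 5 and 7. By the displayed
inequalities, Fact~\ref{f:sort}(ii) applies to all four sets. So the guard slots
get an interval $I_G\supseteq[a_1,b_1]$, and the ordinary slots get an interval
$I_F\supseteq[a_2,b_2]$. Both contain $\max(a_1,a_2)$. This proves (i) and (iii).

In window 7 all slots cover this common point. The six slots sorted there are one
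guard slot and five ordinary ones, so they get the interval $I_E$. In window 8,
Fact~\ref{f:merge} applies because $E$ covers $y_0(t)$. The slots not involved keep
their intervals, by Fact~\ref{f:keep}.
\end{proof}

\begin{lemma}\label{l:nodes}
In every wave $t\ge0$, the tokens of each non-rare node $v\in V$ have an interval
$I_v(t)\ni y_0(t)$ after window 10. Let $y_v(t)$ be its midpoint. For heavy $u$,
the active tokens of $C$ that belong to $u$ have level $y_u(t)$ after window 11.
From then until the tail, the tokens of heavy nodes keep their levels, except for
the direct effect of a transfer. In particular, $G,F_i,E,P,P'$ reach the tail as
described in Lemma~\ref{l:clean}(ii).
\end{lemma}
\begin{proof}
Transfers are meetings. Hence $E,B,C,D$ cover $y_0(t)$ through window 10, whatever
the older waves contain. Fact~\ref{f:sort}(ii) gives the intervals $I_v(t)$.
Afterwards all these tokens still cover $y_0(t)$, except possibly the active tokens
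of $C$.

Apart from transfers, the active tokens of $C$ meet only tokens of $B$ and $C$ in
their own block. Those belong to the same node $u$. If $u\in V$ is heavy, they
cover $y_u(t)$, so Fact~\ref{f:merge} applies. For $u=0$ there is nothing to merge.
In both cases the active tokens cover $y_u(t)$ from then on, also after a transfer.

Thus, in every meeting other than a transfer, a token of a heavy node meets a token
that covers a point of its own interval. For $G$ we also use
Lemma~\ref{l:clean}(iii). Fact~\ref{f:keep}(ii) completes the proof.
\end{proof}

\subsection{Analysis of General Columns}\label{ss:gen}

The guards of a new wave are made in the tails of the tracks. Define
\[a(t)=\operatorname{avg}\min\bigl(y_0(t-n),y_0(t-n')\bigr),\qquad
b(t)=\operatorname{avg}\max\bigl(y_0(t-n),y_0(t-n')\bigr),\]
where the averages are over $(n,n')\in\Omega_1\times\Omega_2$. The next fact
explains why different waves do not disturb each other.

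\begin{fact}\label{f:guard}
For any real sequence $y_0$ and $|t-t'|\le\Delta$, we have $a(t)\le b(t')$.
\end{fact}
\begin{proof}
Fix a real $r$. Let $\xi_i$ be the fraction of $n\in\Omega_i$ with $y_0(t-n)>r$,
and define $\eta_i$ in the same way for $t'$. Applying \eqref{e:core} to this event
and to its complement gives
\[\xi_1\le\eta_1+\eta_2,\qquad 1-\eta_1\le(1-\xi_1)+(1-\xi_2).\]
We claim that $\xi_1\xi_2\le\eta_1+\eta_2(1-\eta_1)$. This is clear if
$d=\xi_1-\eta_1\le0$. Otherwise $d\le\eta_2$ and $\xi_2\le1-d$, so
$\xi_1\xi_2\le(\eta_1+d)(1-d)\le\eta_1+d(1-\eta_1)$, and the claim follows. Its two
sides are the fractions of the minima for $t$ and of the maxima for $t'$ that
exceed $r$. Integrate over $r$.
\end{proof}

\begin{lemma}\label{l:eq}
Let $t\ge6Mw$, and substitute arbitrary rows of the dirty interval for the values
$y_u$ of light nodes. Then \eqref{e:0} holds with error $O(\eps)$, and so does
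\eqref{e:v} for every heavy $v\in V$.
\end{lemma}
\begin{proof}
Let $v\in V$ be any non-rare node. At the start of window 10 its tokens have level
$y_0(t)$, except for the active tokens of $D$ with labels $(v,u)$. On a track of
length $2\tau$ these have met active tokens of $C$ of wave $t-\tau$. If $u$ is
heavy, they now have the interval with ends $y_0(t)$ and $y_u(t-\tau)$.

The ends of $I_v(t)$ are the mean levels of the rising and of the falling tokens of
$v$. We compute them using the shares \eqref{e:share}. Labels with light $u$
account for a fraction $O(R^{-0.05})$ of the tokens of $v$. As the dirty interval
has $O(Rw)$ rows, they cause an error $O(\eps)$. By Fact~\ref{f:disc}, the counting
errors add $O(R^{0.05}R^{0.7}w/\omega_v)=O(\eps)$. Averaging the two ends gives
\eqref{e:v}.

Next take the tokens that will form wave $t$, as they enter the tails. On a track
of length $n$ they come from wave $t-n$, and Lemma~\ref{l:nodes} describes them.
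The six slots $G,F_i$ together have mean level $y_0(t-n)$. So without the transfers
involving their slots $C$, the mean level of all these tokens would be the first
sum in \eqref{e:0}. For $n=2\tau$, a transfer moves the midpoint of the active
tokens of $C$ from $y_u(t-2\tau)$ halfway to $y_0(t-\tau)$. By \eqref{e:share},
this adds the second sum. Light nodes and counting errors again contribute
$O(\eps)$.

It remains to show that this mean level changes by $O(\eps)$ up to the end of
window 6. Comparators within the wave preserve its number of ones, so only outside
meetings matter. In the tail these involve the old slots $G$. They move $O(\eps)$
ones per strand, by Lemma~\ref{l:clean}(iii) and Fact~\ref{f:keep}(iii).

At the first site of the tail, the slots $P,P'$ of partner tracks come to cover
both $y_0(t-n)$ and $y_0(t-n')$. By Fact~\ref{f:sort}(i), at the end of the tail
their rising tokens are full above $a(t)$, and their falling tokens are empty below
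$b(t)$. They become the guard slots of wave $t$, and these bounds persist. The only
further outside meetings are with guard slots of waves $t'$, where
$|t-t'|\le\Delta$. These satisfy the corresponding bounds. By Facts~\ref{f:guard}
and~\ref{f:keep}(iii), such meetings also move only $O(\eps)$ ones per strand. Now
Lemma~\ref{l:clean}(i) gives \eqref{e:0}.
\end{proof}

\begin{lemma}\label{l:theta}
There is $\theta$ such that $y_u(t)=\theta+O(\eps)$ for all heavy $u$ and
$206Mw\le t\le240Mw$.
\end{lemma}
\begin{proof}
Let $\bar y$ solve \eqref{e:0} and \eqref{e:v} exactly for $t\ge6Mw$. As its
earlier values take $y_u(t)$ for heavy $u$, and any row of the dirty interval for
light $u$. Substitute \eqref{e:0} into \eqref{e:v}. By
Proposition~\ref{p:lin}(iii), each right-hand side is then a convex combination of
values at least $w$ steps earlier. Hence $\bar y$ stays in the dirty interval. By
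Lemma~\ref{l:eq}, the largest difference $|y_u-\bar y_u|$ over heavy $u$ grows by
$O(\eps)$ in every $w$ steps. Apply Proposition~\ref{p:lin}(iv) to $\bar y$.
\end{proof}

\subsection{Analysis of Balanced Columns}\label{ss:bal}

So far we know only that the midpoints agree, and only for heavy nodes. We now show
that all tokens reach level $\theta$. We repeatedly use the following observation:
a set with level $\theta$ keeps it under standard comparators within the set, and
under meetings with tokens that cover $\theta$.

\begin{proof}[Proof of Lemma~\ref{l:shrink}]
We consider the passes up to $228Mw$.

\smallskip\noindent\textbf{Waves $t\ge211Mw$: all tokens of $C$ cover $\theta$ from
window 9 on.} If $v$ is not rare, the computation in Lemma~\ref{l:eq} shows that
both ends of $I_v(t)$ equal $\theta$. So its active tokens of $C$ have level
$\theta$ and keep it during \Merge. If $v$ is rare, the comparators of its \Merge\
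are longer than $\omega_v^{-5}>R$ blocks and exchange nothing. Its tokens therefore
go on covering $y_0(t)=\theta$, as do all tokens that are not merged.

\smallskip\noindent\textbf{Waves $t\ge216Mw$: the slots $B,C,D$ have level $\theta$
from window 9 to the end of the track.} They have this level after window 8.
Outside these three slots, they meet only $E$, tokens of $C$ from the previous
case, and tokens of $D$ of later waves. All of these cover $\theta$.

\smallskip\noindent\textbf{Waves $t\ge222Mw$: all tokens have level $\theta$ from
window 3 on.} The slots $P,P'$ enter the tails with level $\theta$, so no level
changes in the tails. At site 1 the slots $G,P,B,C,D$ have level $\theta$, and the
guards of the neighbouring waves cover $\theta$. On a track of length $n$, the
slots $P',F_i,E$ have the intervals $I_G,I_F,I_E$ of wave $t-n$. These have a
common point, and $I_E$ has midpoint $\theta$.

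By Fact~\ref{f:sort}(ii), window 1 gives $P'$ and all $F_i$ the interval $I_E$. The
other slots keep their intervals. Now all slots have midpoint $\theta$, and
Fact~\ref{f:merge} shows that window 2 gives them level $\theta$. Afterwards the
wave meets only tokens that cover $\theta$.

\smallskip
In pass $228Mw$, every token belongs to a wave of the last kind. Those in windows 1
and 2 also come from such waves. So all tokens have level $\theta$, and the dirty
interval has $O(\eps)$ rows, that is, $O(R^{0.95})$ blocks.
\end{proof}

\subsection{Short Dirty Intervals}\label{ss:fin}

The finishing stages perform an odd-even transposition on segments by means of
expanders, an idea from \cite{kks}. We need an analysis that allows other stages in
between.

\begin{lemma}\label{l:fin}
Let $s$ be one of the chosen segment sizes, let $h\ge4$, and put $\Lambda=\ln(hs)$.
If the dirty interval has at most $hs$ registers, then $O(h\Lambda)$ passes later
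it has $O(s\Lambda)$ registers.
\end{lemma}
\begin{proof}
Give a segment boundary the coordinate $x$ if it lies $sx$ registers above the
place where the zeros end in the sorted sequence. Write the number of ones below it
as $H(x)=s\max(x,0)+e(x)$. The integer $e(x)\ge0$ never increases. Initially
$e(x)\le s\max(h-|x|,0)$, so
\begin{equation}\label{e:inv}
e(x)\le sa\exp(-|x|/2a)\quad\text{at all boundaries}
\end{equation}
holds with $a=h$. We claim that if $a\ge4$, one pass improves \eqref{e:inv} by the
factor $\exp(-1/8a)$. By symmetry let $x\le0$.

Consider the part of the pass in which the expander across $x$ is executed. Let
$H_-,H,H_+$ be the counts at the previous boundary, at $x$ and at the next boundary
when this part starts. Let $H'$ be the count at $x$ when it ends. The
transpositions in between use comparators longer than a row. Hence every one that
leaves the lower segment, or enters the upper one, crosses $x$.

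It follows that at least $H'-H_-$ registers of the lower segment hold 1 throughout,
and at most $H_+-H'$ registers of the upper segment ever hold 1. All neighbours of
the former are among the latter. By expansion,
\[H'\le\tfrac34H_-+\tfrac14H_+\qquad\text{or}\qquad H'\le H_+-0.9s.\]
Let $\varphi(x)=\max(x,0)+a\exp(-|x|/2a)$. Everywhere $\varphi(x)\le a\exp(x/2a)$,
and $\varphi'\le0.6$ on $(-\infty,1.1]$. Neighbouring coordinates differ by an
amount between 1 and $1.1$. So the two cases give, respectively,
\[H'\le s\varphi(x)\bigl(\tfrac34\exp(-1/2a)+\tfrac14\exp(1.1/2a)\bigr),\qquad
H'\le s(\varphi(x)-0.24).\]
Since $a\ge4$ and $\varphi(x)\le a$, both bounds are at most
$s\varphi(x)\exp(-1/8a)$. This proves the claim.

Put $a'=a-1/(16(1+\Lambda))$. If $e(x)\ge1$, then $|x|/2a\le\Lambda$. For such $x$,
replacing $a$ by $a'$ lowers the logarithm of the bound \eqref{e:inv} by at most
$(1+\Lambda)(a-a')/a'\le1/8a$. Thus \eqref{e:inv} holds with $a'$ after the pass.
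After $O(h\Lambda)$ passes we have $a<4$, and then $e(x)=0$ for $|x|>8\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

For bounded $N$ use odd-even transposition sort, padded with empty stages. For
large $N$ use $S_N$. After $O(\log\log N)$ applications of Lemma~\ref{l:shrink},
the dirty interval has $O(1)$ blocks, that is, $O(w)$ rows. This takes
$O(w\log\log N)$ passes.

Now apply Lemma~\ref{l:fin} to the segment sizes in decreasing order. Always
$\Lambda=O(\log w)$. For the first size $h=O(w)$, and for the others
$h=O(\sqrt w\log w)$. So after $O(w\log w)$ passes the dirty interval has
$O(\log w)$ registers.

Every pass contains all comparators $[i:i+1]$, and hence reduces the number of
inversions of an unsorted sequence. Therefore $O(\log^2w)$ more passes complete the
sorting. Since $w=\Theta(\log N)$, the total time is $O(\log N\log\log N)$. \qed

\section{The averaging system}\label{s:lin}

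It remains to prove Proposition~\ref{p:lin}. Let us first see why $V$ is infinite.
If a finite averaging system has a matrix $K(z)$ divisible by $z^2$, then
$\det(I-K)$ vanishes at 1 and has no linear term. So it has another root, which
gives a solution that never becomes constant. A related obstruction, due to
Schramm, is known for finitely dependent colourings \cite{hl}. We push the unwanted
factor of the determinant to infinity along a binary tree. This is a quantitative
use of the Whitehead lemma and the Eilenberg swindle of algebraic $K$-theory (see
\cite{w}).

Put $U=5000$. In this section the constants $C$ and those in $O(\cdot)$ do not
depend on $M$ or $w$. We take $M$ large, and then $w$ large. Polynomials act on
sequences by $(zy)(t)=y(t-1)$. Let
\[\partial=w(1-z),\qquad \sigma=\frac{1-z^w}{\partial},\qquad
h=\sum_{t=1}^{w-1}\frac{z^t}t,\qquad g_\alpha=(e^h/w)^\alpha\quad(-1\le\alpha\le1).\]

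\subsection{Power Series}

Put $\pi=1-(1-z)e^h=1-\partial g_1$. Here $1-\pi$ is a Weierstrass elementary
factor, and it is classical that $\pi$ has nonnegative coefficients
\cite[Ch.~15]{r}. Indeed, differentiation gives $t\,\pi[t]=e^h[t-w]$. Consequently
the coefficients of $e^h=(1-\pi)/(1-z)$ are nonincreasing, and $\pi[t]=1/t$ for
$w\le t<2w$. Differentiation also gives, for all integers $k$,
\begin{align}
t\,g_\alpha[t]&=\alpha\sum_{i=1}^{w-1}g_\alpha[t-i],\label{e:r1}\\
t\,(\partial^kg_\alpha)[t]&=w\bigl((\alpha-k)(\partial^{k-1}g_\alpha)[t-1]
-\alpha(\partial^{k-1}g_\alpha)[t-w]\bigr).\label{e:r2}
\end{align}
By \eqref{e:r1}, $g_1[t]\ge g_1[t-w/2]/4U$ for $w\le t\le2Uw$. Hence there is an
absolute constant $\gamma>0$ such that
\begin{equation}\label{e:gamma}
\pi[t]\ge1000\gamma/w\qquad(w\le t\le2Uw).
\end{equation}

\begin{fact}\label{f:tail}
\begin{enumerate}[(i)]
\item The coefficients of $g_\alpha/\partial$ are nonnegative, and for every
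integer $n\ge1$ those below $z^{nw}$ sum to at most $3n$.
\item $w|(\partial^kg_\alpha)[t]|\le(|\alpha|/M)^M$ for $0\le k\le M$ and
$t\ge3Mw$.
\end{enumerate}
\end{fact}
\begin{proof}
For $\alpha\ge0$, the coefficients of $g_\alpha$ are nonnegative and sum to at most
$3$. For $\alpha<0$ we have $g_\alpha/\partial=g_{1+\alpha}\sum_i\pi^i$, where
$\pi(1)=1$ and $z^w$ divides $\pi$. This proves (i).

By (i), $(\partial^{-2}g_\alpha)[t]=O(1/w)$ for $t<4w$. Two applications of
\eqref{e:r2} give $g_\alpha[t]=O(1/w)$ for $2w\le t<4w$. Induction with
\eqref{e:r1} then gives $w|g_\alpha[t]|=O(|\alpha|^{n-2}/n!)$ for $t\ge nw$ and
$n\ge2$. Take $n=2M$. Finally, for $t\ge(k+2)w$, equation \eqref{e:r2} bounds
$|(\partial^kg_\alpha)[t]|$ by the maximum of $|\partial^{k-1}g_\alpha|$ on
$[t-w,t]$. Applying this $k$ times proves (ii).
\end{proof}

\begin{definition}
A power series $f$ is \emph{$j$-small} if $z^w$ divides $f$ and
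\[w|(\partial^kf)[t]|\le C^M(2^{-j}/M)^M\qquad
\text{for }0\le k\le M-C,\quad t\le100Mw.\]
\end{definition}

The constant $C$ will be enlarged a bounded number of times. With this convention,
sums and products of $j$-small series are $j$-small. If $f$ is $j$-small, then so
are $f/\partial$ and $g_\alpha f=(g_\alpha/\partial)\,\partial f$, the latter by
Fact~\ref{f:tail}(i). A $j$-small series is also $(j+3)$-small.

The coefficients of $\psi=z^{4Mw}\sigma^M/(1-z)$ increase from 0 to 1 between $4Mw$
and $5Mw$. Those of $\partial^i\psi$ are bounded by $2^i$ for $i\le M$. Define
polynomials $\hat g_\alpha$ of degree less than $5Mw$ by
\[\hat g_\alpha[t]=(1-\psi[t])\,g_\alpha[t].\]
By Fact~\ref{f:tail}(ii) and the Leibniz rule for differences,
$g_\alpha-\hat g_\alpha$ is $j$-small when $|\alpha|=2^{-j}$.

We can now define $\mu$. The coefficients of $w\hat g_1$ decrease from 1 to 0. So
$\hat\pi=1-\partial\hat g_1$ is a probability distribution on $[w,5Mw]$, and it
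agrees with $\pi$ below $4Mw$. Let $\kappa$ be the uniform distribution on
$[w,Uw)$, and put $\Phi=\gamma\kappa/8$. By \eqref{e:gamma},
\[(1+\gamma/8)\hat\pi-2\Phi(z)+\Phi(z^2)\]
is also a probability distribution. Obtain $\mu$ by rounding its coefficients up or
down to multiples of $1/Q$, keeping their sum. Put
\[q=\mu+\Phi(z)-\Phi(z^2),\qquad r=\frac{q+\Phi}{1+\gamma/8}.\]
On $[w,2Uw]$ both $\mu$ and $q$ are within one percent of $\pi$, and elsewhere
$q=\mu$. In particular, Proposition~\ref{p:lin}(i) holds. The coefficients of
$r-\hat\pi$ are at most $w^{-M-2}$ in absolute value. Therefore the polynomial
$a_0=(1-r)/\partial$ differs from $g_1$ by a $0$-small series.

\subsection{A Matrix with a Polynomial Inverse}

Take a tree whose root $o$ has one child, and in which every other vertex has two
children. The root and its child have \emph{rank} 0. Below them the rank increases
by one in each generation. Write $j(k)$ for the rank of $k$.

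\begin{lemma}\label{l:matrix}
There is a matrix $A$, indexed by the vertices, such that:
\begin{enumerate}[(i)]
\item $A$ and $A^{-1}$ have polynomial entries of degree at most $45Mw$, which
vanish for vertices at distance more than 3;
\item $A_{oo}=a_0$, and $A_{ok}(1)=0$ for $k\ne o$;
\item $(A-I)_{ik}$ is $j(k)$-small for $(i,k)\neq(o,o)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge1$ and $\alpha=2^{-j}$, put $a_j=\hat g_\alpha$ and
$b_j=\hat g_{-\alpha}$. Put $b_0=\hat g_{-1}+\lambda z^w\sigma^{M+1}$, where the
real $\lambda$ is chosen so that $a_0(1)b_0(1)=1$. The polynomial
$a_0\hat g_{-1}-1$ is $0$-small and $a_0(1)=r'(1)/w\ge1$, so the correction is
$0$-small.

For every $j\ge0$ the polynomial $e_j=a_jb_j-1$ is $j$-small, and $e_0(1)=0$. The
matrix
\[X_j=\begin{pmatrix}a_j&e_j\\-e_j&b_j(1-e_j)\end{pmatrix}\]
has determinant 1 and degree at most $15Mw$. It differs from
$\operatorname{diag}(g_\alpha,g_{-\alpha})$, where $\alpha=2^{-j}$, by $j$-small
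entries.

Attach $X_j$ to each edge from a parent to a child of rank $j$, with the parent as
the first coordinate. Colour the edges properly with colours $1,2,3$, giving colour
1 to the edge at the root. Let $A_i$ be the direct sum of the matrices of colour
$i$, extended by the identity. Put $A=A_1A_2A_3$. Then (i) is clear. Part (ii)
holds because $A_2$ and $A_3$ do not involve the root.

If every $X_j$ is replaced by its diagonal approximation, the product is diagonal.
Its entry at any vertex other than the root is
$g_{-\alpha}\,g_{\alpha/2}\,g_{\alpha/2}=1$. In column $k$, the replacement changes
each entry by a sum of $O(1)$ products of three factors. Each factor is 1, a series
$g_{\alpha'}$, or a small series of rank at least $j(k)-3$, and at least one factor
is of the last kind. This proves (iii).
\end{proof}

Consider unknown sequences $c$ and $d_k$ $(k\ne o)$ that satisfy
\begin{equation}\label{e:A}
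A\begin{pmatrix}\partial c\\ d\end{pmatrix}=0
\end{equation}
from some time on. Multiplying by $A^{-1}$, we see that $45Mw$ steps later $c$ is
constant and all $d_k$ are zero. Two defects remain: the system has delays longer
than $Uw$, and its coefficients have both signs. We remove them in this order.
Write $\|f\|=w\max_t|f[t]|$.

\begin{lemma}\label{l:factor}
Let $f$ be a $j$-small polynomial of degree at most $45Mw$. Then each of $f$ and
$\partial f$ is a sum of $O(M^2)$ products of at most $M/100$ polynomials, every
factor being supported on $[w,Uw)$ and of norm at most $(2^{-j}/M)^{50}$. In the
case of $\partial f$, every product has a factor vanishing at 1.
\end{lemma}
\begin{proof}
Let $\sigma_1$ be the uniform distribution on $[0,w/M)$, and put
$\chi_n=z^{nw}w\sigma\sigma_1^M$ for $n\ge0$. Then $\chi_n$ is supported on
$[nw,(n+2)w)$, and $\sum_n\chi_n[t]=1$ for $t\ge w$. The coefficients of
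$\partial^i\chi_n$ are bounded by $(2M)^i$ for $i\le M$.

So $f$ is the sum of $O(M)$ pieces with coefficients $\chi_n[t]f[t]$. Put
$Z=z^{(U-3)w}$. Each piece equals $Z^k\tilde f$, where $\tilde f$ is supported on
$[w,(U-1)w)$ and $k+1\le M/100$. The polynomial $\rho=(1-\sigma)/\partial$ has
degree less than $w$, and $\|\rho\|,\|\sigma\|\le1$. Since $\sigma+\partial\rho=1$,
\[Z^k\tilde f=\sum_{i=0}^k\binom ki(\partial^i\tilde f)\,(Z\rho)^i(Z\sigma)^{k-i}.\]
For $\partial f$ we use $\partial^{i+1}\tilde f$ in place of $\partial^i\tilde f$.
In either case, the Leibniz rule bounds the norm of this factor, with the binomial
coefficient included, by
\[(2C)^M(2M+1)^{M/100}(2^{-j}/M)^M\le(2^{-j}/M)^{M/2}.\]
Rescale the $k+1$ factors so that their norms are equal.
\end{proof}

Apply the lemma to the coefficients $(A-I)_{ik}$ $(k\ne o)$ and $\partial A_{io}$
$(i\ne o)$ of \eqref{e:A}. In the row of the root, write
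$A_{ok}=\partial(A_{ok}/\partial)$. Evaluate each product one factor at a time,
introducing a new unknown for every intermediate result. The new unknown gets the
rank of the column. A factor vanishing at 1 is applied first in the column of the
root, and last in its row.

We obtain a system
\begin{equation}\label{e:H}
c=rc+\sum_kH_{ok}d_k,\qquad d_i=H_{io}c+\sum_kH_{ik}d_k
\end{equation}
with at most $M^42^j$ unknowns $d_k$ of rank $j$. All $H_{ik}$, including those
with an index $o$, are supported on $[w,Uw)$, and
\begin{equation}\label{e:Hb}
\|H_{ik}\|\le(2^{-j(k)}/M)^{40},\qquad H_{io}(1)=H_{ok}(1)=0.
\end{equation}
If \eqref{e:H} holds for $t\ge0$, then \eqref{e:A} holds for $t\ge50Mw$. From time
$95Mw$ on, $c$ is constant and the original $d_k$ vanish. The new unknowns vanish
from time $150Mw$ on.

\subsection{Proof of Proposition \ref{p:lin}}

For every unknown $d_k$ in \eqref{e:H}, take two nodes $k^+$ and $k^-$, each of
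weight $4^{-j(k)}/(64M^4)$. Their total weight is at most $1/16$. Add one more node
$*$ that brings the total to $1/8$. As $M$ is an absolute constant, this gives
part (ii).

We encode the unknowns of \eqref{e:H} as
\[c=\sum_{u\in V\cup\{0\}}\omega_uy_u,\qquad d_k=\tfrac12(y_{k^+}-y_{k^-}).\]
Put $\tilde\gamma=\gamma/(1+\gamma/8)$. Define polynomials $S_{vu}$ by comparing
the coefficients of $y_u$ in
\begin{equation}\label{e:S}
\tilde\gamma\sum_u\omega_uS_{vu}y_u=
\begin{cases}
\pm\bigl(H_{io}c+\sum_kH_{ik}d_k\bigr)&\text{if }v=i^\pm,\\[2pt]
\omega_*^{-1}\sum_kH_{ok}d_k&\text{if }v=*.
\end{cases}
\end{equation}
For large $M$, \eqref{e:Hb} gives $|S_{vu}[\tau]|\le\kappa[\tau]$. The opposite
signs in \eqref{e:S} and the zeros in \eqref{e:Hb} give
\begin{equation}\label{e:sums}
\sum_u\omega_uS_{vu}(1)=0,\qquad\sum_v\omega_vS_{vu}(1)=0,\qquad
\sum_{v,u}\omega_v\omega_uS_{vu}=0.
\end{equation}
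Now define
\[f_{vu}=\gamma\,\omega_v\omega_u(\kappa+S_{vu}),\qquad
m_v=\omega_vq+\sum_{v'}f_{v'v}(z^2).\]
These polynomials have nonnegative coefficients, and part (iii) follows from
\eqref{e:gamma}. By \eqref{e:sums},
\[\sum_uf_{vu}(1)=\gamma\omega_v,\qquad m_v(1)=(1+\gamma/8)\omega_v,\qquad
\sum_{v,u}f_{vu}=\Phi.\]

It remains to check (iv). In \eqref{e:0}, the coefficient of $y_u(t-n)$ is
$\omega_uq[n]$ for each $u\in V$. All coefficients at delay $n$ sum to
$\mu[n]+\Phi[n]-\Phi[n/2]=q[n]$. So the coefficient of $y_0(t-n)$ is
$\omega_0q[n]$, and \eqref{e:0} says that $y_0=qc$. Equation \eqref{e:v} becomes
\begin{equation}\label{e:yv}
y_v=(1-\tilde\gamma)qc+\tilde\gamma\kappa c+\tilde\gamma\sum_u\omega_uS_{vu}y_u.
\end{equation}
The weighted sum of all these equations is the first equation of \eqref{e:H},
because $(1-\tilde\gamma/8)q+\tilde\gamma\kappa/8=r$. Half the difference of the
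equations for $i^+$ and $i^-$ is the equation for $d_i$.

Hence, from time $150Mw$ on, $c$ equals a constant $\theta$ and all $d_k$ vanish.
By $y_0=qc$, \eqref{e:S} and \eqref{e:yv}, all $y_u$ equal $\theta$ from time
$200Mw$ on. \qed

\section{Conclusions}

We have shown that a sufficiently large constant period increases the optimal
sorting time by a factor of at most $O(\log\log N)$. The factor in our bound arises
because every application of Lemma~\ref{l:shrink} uses tracks of length
$\Theta(\log N)$, even when the dirty interval is already short. The finishing
stages contribute a term of the same order.

We do not know whether time $O(\log N)$ is possible with a constant period. It is
also open whether the bound of Theorem~\ref{t:main} can be reached with a small
period, such as the periods 3 and 4 that suffice for merging in logarithmic time.

\end{document}
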